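\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,dsfont}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\boldsymbol{\chi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}

\title{Exact moment conditions for universal consistency of functional relative error regression under left truncation and right censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the moment conditions under which the minimal mean squared relative error can be reached from left truncated and right censored data, without smoothness, small ball or entropy assumptions. The covariate lies in a separable semi-metric space, which for the impossibility results must contain a Borel copy of $[0,1]$. The lifetime $Y$ has a continuous conditional law, and the inverse probability $W$ of observing it is finite.

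For the class of models in which $\E Y^{a}$, $\E W^{b}$ and $\E Y^{-c}$ are finite, the answer is as follows. When truncation and censoring do not depend on the covariate, a consistent predictor exists if and only if $c>2$ and $b>0$. The natural condition $\E Y^{-2}<\infty$ is insufficient even for complete data, so Stone's theorem fails for the relative error. When censoring may depend on the covariate, a consistent predictor exists if and only if $2/c+2/(ab)+1/b^{2}\le1$. When truncation may also depend on it, none exists, although the regression is identified. One explicit estimator is strongly consistent in all the positive cases. These statements follow from criteria for general joint moments of $(Y,W)$.
\end{abstract}

\section{Introduction}\label{sec1}
In many survival studies the explanatory variable is a curve, and little is known about its law or about the way it acts on the lifetime. Nonparametric functional regression \citep{FV} is meant for this situation. Let $\X$ be a covariate with values in a semi-metric space $(\mathcal F,d)$ and let $Y>0$ be a lifetime. When an error matters in proportion to the quantity being predicted, a predictor $f$ is judged by
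\begin{equation}\label{risk}
R(f)=\E\left[\left(\frac{Y-f(\X)}{Y}\right)^{2}\right].
\end{equation}
Put $r_\ell(x)=\E[Y^{-\ell}\mid\X=x]$ for $\ell=1,2$. If $r_2$ is finite, the best predictor is the ratio found by Park and Stefanski \cite{PS}:
\begin{equation}\label{excess}
r=\frac{r_1}{r_2},\qquad R(f)-R(r)=\E\big[(f-r)^2(\X)\,r_2(\X)\big].
\end{equation}

Kernel estimators of $r$ were studied in \cite{Jones} for a real covariate and in \cite{Dem} for a functional one. Boucetta, Guessoum and Ould-Said \cite{BGO} extended them to left truncated and right censored (LTRC) data. They give almost sure rates at a point and on a set of curves. They assume H\"older continuity, small ball and entropy conditions, bounded conditional inverse moments of every order, and a gap between the earliest entry time and the earliest exit time. Truncation and censoring must not depend on the covariate. This leaves two basic questions. Can the criterion \eqref{risk} itself be minimized from such data? Which assumptions are really needed?

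For least squares with complete data, Stone's theorem \citep{Stone} answers both questions in $\mathbb R^d$: the condition $\E Y^2<\infty$, which makes the risk of constant predictors finite, is enough. Universal consistency is now known in separable metric spaces for classification \citep{HKSW,GW}, and for metric losses under a first moment condition \citep{CK}; see \cite{CHK} for realizable problems. Under right censoring it is known for least squares with bounded lifetimes and covariates in $\mathbb R^d$; see \cite{KMP} and \cite[Chapter 26]{GKKW}. For the absolute relative error, it is shown in \cite{MAPE} for complete responses bounded away from zero. Recent methods for covariate-dependent LTRC data \citep{WYX} rely on positivity conditions and on rates for nuisance estimators. We know of no necessary and sufficient condition for the criterion \eqref{risk}, even with complete data.

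The purpose of this paper is to give such conditions. We consider identifiable models with continuous conditional lifetimes, restricted only by a moment condition $\E\Phi(Y,W)<\infty$. Here $W$ is the inverse probability that the lifetime is observed, and $\Phi$ is continuous and nondecreasing in its second argument. On the usual separable function spaces we prove the following.
\begin{itemize}
\item If truncation is independent of the covariate, $r$ can be estimated in measure exactly when the moment condition forces $\E Y^{-2}<\infty$ (Theorem~\ref{T1}).
\item If truncation may depend on the covariate, no moment condition makes this possible (Theorem~\ref{T2}).
\item In the design of \cite{BGO}, the minimal risk can be reached exactly when $y^2\Phi(y,1)\to\infty$ as $y\to0$ and, for each $y$, $\Phi(y,v)\to\infty$ as $v\to\infty$ (Theorem~\ref{T3}). The first requirement shows that Stone's theorem fails for the relative error. The second is due to truncation alone.
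\item If censoring may depend on the covariate, one further inequality is sufficient, and it is necessary when $\Phi$ is doubling in $v$ (Theorem~\ref{T4}). For power moments it becomes $2/c+2/(ab)+1/b^2\le1$.
\end{itemize}

The paper is arranged as follows. Section~\ref{sec2} describes the models and Section~\ref{sec3} the estimator. Section~\ref{sec4} treats the regression operator and Section~\ref{sec5} the risk. Section~\ref{sec6} specializes the results to power moments. The proofs are in Section~\ref{sec7}.

\section{LTRC model}\label{sec2}
A \emph{model} is a law $\PP$ of $(\X,Y,T,S)$, where $Y\in(0,\infty)$, $T\in[0,\infty)$ is the truncation time and $S\in(0,\infty]$ is the censoring time. Put $Z=\min(Y,S)$, $\delta=\one_{\{Y\le S\}}$ and $\alpha=\PP(T\le Z)$. We observe independent copies $O_i=(\X_i,T_i,Z_i,\delta_i)$, $i\ge1$, of $(\X,T,Z,\delta)$ conditioned on $T\le Z$. The symbols $\mathbf P$ and $\mathbf E$ refer to the observations, and $(T_i,Z_i,\delta_i)$ is called a \emph{record}. We write $\mu$ for the law of $\X$ and $L$ for the distribution function of $T$, both under $\PP$. The data are \emph{complete} if $T=0$ and $S=\infty$.

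We consider three designs, each contained in the next. The first is that of \cite{BGO}.
\begin{itemize}
\item[(D1)] $T$, $S$ and $(\X,Y)$ are independent.
\item[(D2)] $T$ is independent of $(\X,Y,S)$, and $Y$ and $S$ are independent given $\X$.
\item[(D3)] $Y$, $T$ and $S$ are independent given $\X$.
\end{itemize}
Define
\[
w(x,y)=\PP(T\le y\le S\mid\X=x),\qquad W=1/w(\X,Y).
\]
The following assumptions hold throughout.
\begin{itemize}
\item[\textbf{A1.}] The space $(\mathcal F,d)$ is separable and carries its Borel $\sigma$-field. The semi-metric $d$ is symmetric and satisfies the triangle inequality.
\item[\textbf{A2.}] For $\mu$-almost every $x$, the conditional distribution function $F(\cdot\mid x)$ of $Y$ is continuous and $r_2(x)<\infty$.
\item[\textbf{A3.}] $W<\infty$ almost surely.
\end{itemize}

\begin{remark}
Assumption A3 identifies $r$ in all three designs. The conditional hazard of $Y$ is a ratio of observable quantities at each $t$ with $\PP(T\le t\le Z\mid\X=x)>0$, and A3 says that these $t$ carry $F(\cdot\mid x)$. It also gives $\alpha>0$.
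\end{remark}

A \emph{moment function} is a continuous map $\Phi:(0,\infty)\times[1,\infty)\to[1,\infty)$ that is nondecreasing in its second argument. For $j=1,2,3$, let
\[
\mathcal M_j(\Phi)=\{\text{models of design (D$j$) with }\E\Phi(Y,W)<\infty\}.
\]
Several moment conditions are combined by adding their moment functions. A model is \emph{tame} if $Y$ stays in a compact subset of $(0,\infty)$ and $W$ is bounded. A tame model satisfies every moment condition.

A \emph{rule} is a sequence of measurable real functions $f_n(x)=f_n(x;O_1,\dots,O_n)$. It \emph{estimates $r$} at a model if $\mu\{|f_n-r|>\epsilon\}\to0$ for every $\epsilon>0$. It is \emph{risk consistent} if $R(f_n)\to R(r)$, where \eqref{risk} is computed under $\PP$ with the data held fixed. We add \emph{weakly} for convergence in probability and \emph{strongly} for almost sure convergence. A property holds \emph{on a class} if it holds at each of its models. By \eqref{excess}, a risk consistent rule estimates $r$.

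For the impossibility results we need $\mathcal F$ to be \emph{rich}: some measurable map $[0,1]\to\mathcal F$ has a measurable left inverse. Every uncountable complete separable metric space is rich. So is every vector space with a nonzero seminorm.

\section{Construction of the estimator}\label{sec3}
Kernel and nearest neighbor rules can be inconsistent in infinite dimension \citep{ABC,CG}. We therefore use nearest prototype cells, following the idea of \cite{GW}. Fix a dense sequence $x_1,x_2,\dots$ in $\mathcal F$. Let $\Pi_k$ be the partition that assigns each point to the nearest of $x_1,\dots,x_k$, ties going to the smallest index. For $k=k_n$ and $A\in\Pi_k$, put
\begin{align}
C_{n,A}(t)&=\frac1n\sum_{i=1}^n\one_{\{\X_i\in A,\ T_i\le t\le Z_i\}},\qquad
H_{n,A}(t)=\frac1n\sum_{i=1}^n\delta_i\one_{\{\X_i\in A,\ Z_i\le t\}},\nonumber\\
F_{n,A}(t)&=1-\exp\left(-\int_{(0,t]}\frac{dH_{n,A}}{C_{n,A}+k^{-3}}\right).\label{Fn}
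\end{align}
This is the exponential form of the product limit estimator of \cite{TJW}, localized as in \cite{Beran,IG}. The added constant protects against small risk sets; compare \cite{SW}. Next let
\[
\widehat r_{\ell,n}(A)=\int(y\vee k^{-1})^{-\ell}\,dF_{n,A}(y),\qquad
\tau_{n,A}=\sup\{t:C_{n,A}(t)\ge k^{-2}\},
\]
with $\sup\emptyset=0$. Given positive numbers $B_k$, the estimator is
\begin{equation}\label{est}
\widehat r_n(x)=\min\left\{\frac{\widehat r_{1,n}(A)}{\widehat r_{2,n}(A)+k^{-1}},\ \tau_{n,A},\ B_k\right\},\qquad x\in A .
\end{equation}
The bound $\tau_{n,A}$ keeps the prediction within the period over which the cell has been followed. We always assume:
\begin{itemize}
\item[\textbf{A4.}] $B_k\to\infty$, $k_n\to\infty$ and $k_n^{22}\,n^{-1}\log n\to0$.
\end{itemize}
The exponents were chosen to keep the proofs short and are not optimized.

\section{Convergence to the regression operator}\label{sec4}
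The relevant condition on the moment function is the following.
\begin{itemize}
\item[\textbf{M0.}] $\liminf_{y\to0}y^2\Phi(y,1)>0$.
\end{itemize}

\begin{theorem}\label{T1}
\begin{itemize}
\item[(i)] The rule $\widehat r_n$ strongly estimates $r$ at every model of design (D2) with $\E Y^{-2}<\infty$. In particular it does so on $\mathcal M_2(\Phi)$ under M0.
\item[(ii)] If $\mathcal F$ is rich and M0 fails, no rule weakly estimates $r$ on $\mathcal M_1(\Phi)$, or even on its complete data models.
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) gives convergence in measure without a rate, which is a weaker mode than those in \cite{BGO}. In exchange, it needs no regularity in $x$, no small ball or entropy condition and no gap between supports, and censoring may depend on the curve. Part (ii) shows that almost sure finiteness of $r_1$ and $r_2$, which suffices to define $r$, does not suffice to estimate it.
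\end{remark}

The independence of $T$ cannot be dropped in the same way.

\begin{theorem}\label{T2}
Let $\mathcal F$ be rich. Suppose that $f_n$ weakly estimates $r$ at every tame uncensored model of design (D3) with $1\le Y\le5$. Then there are an uncensored model of design (D3) with $1\le Y\le5$ and $W=1$, and integers $n_j\uparrow\infty$, such that almost surely
\[
\liminf_j\mu\{|f_{n_j}-r|\ge1\}\ge\tfrac13,\qquad\liminf_j\,\big(R(f_{n_j})-R(r)\big)\ge\tfrac1{60}.
\]
This model is itself tame, so no such rule exists. Hence, whatever $\Phi$, no rule weakly estimates $r$ or is weakly risk consistent on $\mathcal M_3(\Phi)$.
\end{theorem}

\begin{remark}
The bound on $W$ in a tame model is not known in advance, and A3 only concerns times at which the individual can fail. A rule then cannot tell whether a few early entrants represent their neighbors or form a small population of their own. Structural assumptions can remove this obstacle. For example, suppose that $\PP(T=0\mid\X)>0$ almost surely and $\E Y^{-2}<\infty$. The observations with $T=0$ then follow a model of design (D2) with the same $r$ and an equivalent covariate law, and Theorem~\ref{T1}(i) applies to them.
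\end{remark}

\section{Convergence of the relative error}\label{sec5}
Reaching the minimal risk is harder than estimating $r$, because the loss multiplies a large prediction by the inverse of a short lifetime that the sample may not yet have shown. We use two conditions.
\begin{itemize}
\item[\textbf{M1.}] (a) $\lim_{y\to0}y^2\Phi(y,1)=\infty$, and (b) $\lim_{v\to\infty}\Phi(y,v)=\infty$ for every $y>0$.
\item[\textbf{M2.}] There is $K<\infty$ such that, for all $(y,v)$ and $(y',v')$,
\[
\min\left\{\frac{v'}{\Phi(y,v)},\ \frac{v\,y^2}{y'^{\,2}\,\Phi(y',v')}\right\}\le K .
\]
\end{itemize}
Under M1,
\[
\eta_k:=\sup\left\{\frac1{y^2\Phi(y,v)}:\ y\le k^{-1/2}\text{ or }v\ge k\right\}\longrightarrow0 .
\]
Indeed, (a) handles small $y$ and $\Phi\ge1$ handles large $y$. On a compact range of $y$, the limit in (b) is uniform by Dini's theorem. We can therefore choose $B_k\to\infty$ with
\begin{equation}\label{Bk}
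B_k^2\,(\eta_k+k^{-1})\to0 .
\end{equation}
This is the only way in which the estimator depends on $\Phi$.

\begin{theorem}\label{T3}
If $\mathcal F$ is rich, a weakly risk consistent rule on $\mathcal M_1(\Phi)$ exists if and only if M1 holds. More precisely:
\begin{itemize}
\item[(i)] Under M1 and \eqref{Bk}, $\widehat r_n$ is strongly risk consistent at every model of design (D1) with $\E\Phi(Y,1/L(Y))<\infty$, and hence on $\mathcal M_1(\Phi)$.
\item[(ii)] Let $\mathcal F$ be rich and let M1 fail. For every rule that weakly estimates $r$ at all tame models of design (D1), there are a model in $\mathcal M_1(\Phi)$ and integers $n_j\uparrow\infty$ with $R(f_{n_j})\to\infty$ almost surely.
\end{itemize}
If M1(a) fails, (ii) holds within the complete data models. If M1(b) fails at $y_0$, it holds within the uncensored models with $Y\ge y_0$.
\end{theorem}

\begin{remark}
The condition $\E Y^{-2}<\infty$ makes the risk of constant predictors finite, as $\E Y^2<\infty$ does for least squares. Taking $\Phi=1+y^{-2}$ shows that it admits no universally consistent rule, even for complete data. Any rule that works at tame models has unbounded risk somewhere in the class, whereas the predictor $0$ always has risk $1$.
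\end{remark}

\begin{remark}
Censoring and truncation play different roles. Part (i) asks nothing of the censoring law beyond A3. By part (ii), if A3 is also all that we know of the truncation law, then no moment condition on $Y$ suffices, even with $Y\ge1$. Any fixed unbounded moment of $1/L(Y)$ repairs this, for instance $\E\log\log(3/L(Y))<\infty$. That is much weaker than the classical condition $\E[1/L(Y)]<\infty$ of \cite{Wood,SW}.
\end{remark}

We say that $\Phi$ is \emph{doubling} if $\Phi(y,2v)\le\kappa\,\Phi(y,v)$ for some $\kappa\ge1$ and all $(y,v)$.

\begin{theorem}\label{T4}
If $\mathcal F$ is rich and $\Phi$ is doubling, a weakly risk consistent rule on $\mathcal M_2(\Phi)$ exists if and only if M1 and M2 hold. More precisely:
\begin{itemize}
\item[(i)] Under M1, M2 and \eqref{Bk}, $\widehat r_n$ is strongly risk consistent on $\mathcal M_2(\Phi)$.
\item[(ii)] Let $\mathcal F$ be rich, let $\Phi$ be doubling, and let M1 or M2 fail. For every rule that weakly estimates $r$ at all tame models of design (D2), there are a model in $\mathcal M_2(\Phi)$ and integers $n_j\uparrow\infty$ with $R(f_{n_j})\to\infty$ almost surely.
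\end{itemize}
\end{theorem}

\begin{remark}
Our impossibility proofs build on several classical ideas. Rare mass that changes a moment goes back to \cite{BS}, and diagonal arguments against pointwise consistency appear in \cite{DP}. Rapid oscillation in a covariate is used in \cite{RR} against uniform consistency. An independent censoring model with a prescribed record law is constructed in \cite{Tsiatis}. In our results the failure occurs at one fixed model, under conditions that match the positive results exactly.
\end{remark}

\section{Power moments}\label{sec6}
\begin{corollary}\label{Cor}
Let $\mathcal F$ be rich and let $a,b,c\in[0,\infty)$. Consider the models of a given design for which $\E Y^a$, $\E W^b$ and $\E Y^{-c}$ are finite. Table~\ref{tab} gives necessary and sufficient conditions for the existence of a weakly consistent rule on this class. Whenever one exists, $\widehat r_n$ with $B_k=\log(k+1)$ is strongly consistent. This estimator does not depend on $a$, $b$, $c$ or the design.
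\end{corollary}

\begin{table}[ht]
\centering
\caption{Exact conditions for universal consistency under power moments}\label{tab}
\begin{tabular}{llcc}
\toprule
Design & May depend on $\X$ & Estimation of $r$ & Risk consistency\\
\midrule
(D1) & neither $S$ nor $T$ & $c\ge2$ & $c>2$ and $b>0$\\[3pt]
(D2) & $S$ & $c\ge2$ & $abc>0$ and $\dfrac2c+\dfrac2{ab}+\dfrac1{b^2}\le1$\\[7pt]
(D3) & $S$ and $T$ & never & never\\
\bottomrule
\end{tabular}
\end{table}

In design (D2), equal exponents $a=b=c$ suffice exactly when they are at least $3$. The case $b=1$, in which the observed inverse probability weights have finite variance, is insufficient for all $a$ and $c$.

\section{Proofs}\label{sec7}
We write $\E[\xi;E]$ for $\E[\xi\one_E]$, and $|X|$ for the Lebesgue measure of $X\subset[0,1]$. For $A\in\Pi_k$, let $C_A$ and $H_A$ be the expectations of $C_{n,A}$ and $H_{n,A}$. Under (D2),
\begin{equation}\label{CH}
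\begin{split}
C_A(t)&=\alpha^{-1}L(t)\,\PP(\X\in A,\ Z\ge t),\\
H_A(dt)&=\alpha^{-1}L(t)\,\PP(\X\in A,\ Y\in dt,\ Y\le S)=\alpha^{-1}\E[W^{-1};\X\in A,\ Y\in dt].
\end{split}
\end{equation}
The function $H_A$ is continuous by A2. Define
\[
\Lambda_A(t)=\int_0^t\frac{dH_A}{C_A+k^{-3}},\qquad F_A=1-e^{-\Lambda_A},\qquad m_{\ell,A}=\int(y\vee k^{-1})^{-\ell}dF_A(y),
\]
\[
\tau_A^+=\sup\{t:C_A(t)\ge k^{-2}/2\},\qquad\tau_A^-=\sup\{t:C_A(t)\ge2k^{-2}\}.
\]
The deterministic counterparts of \eqref{est} are
\[
g_k^\pm(x)=\min\left\{\frac{m_{1,A}}{m_{2,A}+k^{-1}},\ \tau^\pm_A,\ B_k\right\},\qquad x\in A .
\]
In the impossibility proofs we take $\mathcal F=[0,1]$. The map in the definition of richness transports the models to $\mathcal F$ without changing the design, $W$ or the risks.

\subsection*{Proof of Theorems \ref{T1} and \ref{T2}}
Under M0 we have $y^{-2}\le C\Phi(y,v)$ for a constant $C$. Theorem~\ref{T1}(i) therefore follows from the next two lemmas.

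\begin{lemma}\label{L1}
Under (D2) there are constants $\epsilon_n\to0$ such that, almost surely for all large $n$,
\[
g^-_{k_n}-\epsilon_n\le\widehat r_n\le g^+_{k_n}+\epsilon_n\quad\text{on }\mathcal F .
\]
\end{lemma}
\begin{proof}
Since $T_i\le Z_i$, the function $C_{n,A}$ is the difference of the empirical frequencies of $\{\X\in A,T\le t\}$ and $\{\X\in A,Z<t\}$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart} says that an empirical distribution function has uniform error above $u$ with probability at most $2e^{-2nu^2}$. Apply it to these two functions and to $H_{n,A}$, for each of the at most $k$ cells. By the Borel--Cantelli lemma, almost surely for large $n$,
\[
\max_{A\in\Pi_k}\big(\|C_{n,A}-C_A\|_\infty+\|H_{n,A}-H_A\|_\infty\big)\le\Delta_n:=6\sqrt{\log n/n}.
\]
Eventually $\Delta_n\le k^{-2}/2$, and then $\tau_A^-\le\tau_{n,A}\le\tau_A^+$.

The function $1/(C_A+k^{-3})$ is bounded by $k^3$, has total variation at most $2k^6$, and differs from its empirical version by at most $k^6\Delta_n$. Integration by parts gives $\|F_{n,A}-F_A\|_\infty=O(k^6\Delta_n)$. The function $(y\vee k^{-1})^{-\ell}$ is monotone and bounded by $k^2$, so $|\widehat r_{\ell,n}(A)-m_{\ell,A}|=O(k^8\Delta_n)$. Finally, the partial derivatives of $s/(t+k^{-1})$ are bounded by $k^3$ for $0\le s\le k$ and $t\ge0$. The two ratios thus differ by $O(k^{11}\Delta_n)$, with an absolute constant. This tends to zero by A4.
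\end{proof}

\begin{lemma}\label{L2}
Under (D2), if $\E Y^{-2}<\infty$, then $g_k^+$ and $g_k^-$ converge to $r$ in $\mu$-measure.
\end{lemma}
\begin{proof}
Let $A_k(x)$ be the cell of $x$ and $p_k(x)$ its prototype, so that $d(x,p_k(x))\to0$. For bounded Lipschitz $\psi$,
\[
\|\E_\mu[\psi\mid\Pi_k]-\psi\|_{L^1(\mu)}\le2\|\psi-\psi\circ p_k\|_{L^1(\mu)}\to0 .
\]
Such functions are dense in $L^1(\mu)$, so the convergence holds for every $\psi\in L^1(\mu)$. Also $\mu\{x:\mu(A_k(x))\le k^{-3/2}\}\le k^{-1/2}$.

Hence every subsequence has a further subsequence along which the following holds for almost every $x$, with $A=A_k(x)$. First, $k^2\mu(A)\to\infty$. Second, for every rational $t>0$, the quantities
\[
V_k(t)=\PP(Z\ge t\mid\X\in A),\quad h_k(t)=\PP(Y\le t\wedge S\mid\X\in A),\quad u_k(t)=\E[Y^{-2}\one_{\{Y\le t\}}\mid\X\in A]
\]
converge to their analogues $V(t)$, $h(t)$, $u(t)$ given $\X=x$. Fix such an $x$ at which A2 and A3 hold conditionally. It suffices to show that $g_k^\pm(x)\to r(x)$ along the subsequence.

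Let $b_x\le\infty$ be the right endpoint of $F(\cdot\mid x)$ and let $a_L=\inf\{t:L(t)>0\}$. By A2 and A3, $V(t)>0$ for $t<b_x$, and $F(\cdot\mid x)$ and $h$ are continuous and carried by $(a_L,\infty)$. By \eqref{CH},
\[
\Lambda_A(t)=\int_0^t\frac{L(s)}{L(s)V_k(s)+\theta_k}\,dh_k(s),\qquad\theta_k=\frac{\alpha}{k^3\mu(A)}\to0 .
\]
Take a rational $t<b_x$. The measures $dh_k$ converge weakly to $dh$ on $[0,t]$. The integrands are bounded by $1/V_k(t)$, which has a finite limit. If $s_k\to s$, where $s\in(a_L,t)$ is a continuity point of $V$, their values at $s_k$ tend to $1/V(s)$, because the $V_k$ are monotone. These points $s$ have full $dh$-measure in $[0,t]$. The extended continuous mapping theorem gives
\[
\Lambda_A(t)\to\int_0^t\frac{dh}{V}=-\log\big(1-F(t\mid x)\big).
\]
By monotonicity, $F_A(t)\to F(t\mid x)$ for every $t$. Moreover, for rational $t<b_x$,
\[
\int_0^ty^{-2}dF_A(y)\le\frac{u_k(t)}{V_k(t)}\to\frac{u(t)}{V(t)},
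\]
and the limit tends to zero as $t\downarrow0$. Hence $m_{\ell,A}\to r_\ell(x)$ for $\ell=1,2$, and the ratio in $g_k^\pm(x)$ tends to $r(x)$.

For rational $t\in(a_L,b_x)$ we have $k^2C_A(t)=\alpha^{-1}k^2\mu(A)L(t)V_k(t)\to\infty$. Thus $\liminf\tau_A^\pm\ge b_x$. Since $r(x)$ is a weighted mean of $Y$ given $\X=x$, we have $r(x)\le b_x$. Together with $B_k\to\infty$, this proves the lemma.
\end{proof}

The next lemma shows that a mixture of record laws cannot be distinguished from a rapid alternation of its components.

\begin{lemma}\label{L3}
Suppose that under $\mathbf P$ the covariate has a density on $[0,1]$, and that the record has conditional law $\nu=\sum_i\pi_i\nu_i$ at every $x$ in a Borel set $X$. Here the sum is finite and the $\pi_i$ are positive with sum one. Divide $[0,1)$ into intervals $U_i$ of lengths $\pi_i$, and put
\[
X_i^N=\{x\in X:\ Nx\bmod1\in U_i\}.
\]
Let $\mathbf P^N$ be obtained from $\mathbf P$ by replacing $\nu$ with $\nu_i$ on $X_i^N$. Then, for all $n$ and $i$ and every bounded measurable $\psi$,
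\[
\lim_{N\to\infty}\int_{X_i^N}\mathbf E^N\psi(x,O_1,\dots,O_n)\,dx=\pi_i\int_X\mathbf E\,\psi(x,O_1,\dots,O_n)\,dx .
\]
\end{lemma}
\begin{proof}
We have $\int_0^1\zeta(x)\one_{U_i}(Nx\bmod1)\,dx\to\pi_i\int_0^1\zeta$ when $\zeta$ is the indicator of an interval, and hence for every $\zeta\in L^1$. So $\one_{X_i^N}\to\pi_i\one_X$ in the weak-$*$ topology of $L^\infty$. For one observation $(x,o)$, the density of $\mathbf P^N$ with respect to $\mathbf P$ is
\[
\one_{X^c}(x)+\sum_i\one_{X_i^N}(x)\frac{d\nu_i}{d\nu}(o).
\]
It is bounded by $\max_i1/\pi_i$, and it tends weak-$*$ to $1$. The assertion follows when $\psi$ is a product of functions of its $n+1$ arguments. Linear combinations of such products are dense in $L^1(dx\otimes\mathbf P^{\otimes n})$, and the densities are bounded uniformly in $N$. This gives the general case.
\end{proof}

We now prove Theorem~\ref{T1}(ii), called case I, and Theorem~\ref{T2}, called case II, by one construction. In case I, suppose that $f_n$ weakly estimates $r$ at all tame complete data models. In case II, let $f_n$ be as in the statement. There is no censoring, and the observed covariate is always uniform on $[0,1]$.

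An \emph{ordinary} individual has $Y$ uniform on $[4,5]$, with $T=0$ in case I and $T=3$ in case II. Its record law is denoted by $\nu_0$. It has $r\ge4$ and $r_2=1/20$. Start with $n_0=1$ and with ordinary individuals on $X_0=[0,1]$. At stage $j\ge1$ we choose $0<\pi\le4^{-j}/n_{j-1}$ and an \emph{exceptional} individual with $T=0$ and record law $\nu_1$, as follows.

\emph{Case I.} Since M0 fails, there are $y\le1/4$ with $y^2\le4^{-j}/n_{j-1}$ and an interval $J\subset[y,2y]$ on which $\Phi(\cdot,1)\le4^{-j}y^{-2}$. Take $\pi=y^2$ and let the exceptional lifetime be uniform on $J$. The mixture $(1-\pi)\nu_0+\pi\nu_1$ is a complete data law with $r_1\le1/4+y\le1/2$ and $r_2\ge1/4$. So it has $r\le2$.

\emph{Case II.} Take $\pi=4^{-j}/n_{j-1}$. Let the exceptional lifetime have the law $F^*$ that is uniform on $[1,2]\cup[4,5]$. Consider an individual with $Y\sim F^*$ and an independent $T$, equal to $0$ with probability $\pi/(2-\pi)$ and to $3$ otherwise. Given $T\le Y$, its record law is $(1-\pi)\nu_0+\pi\nu_1$. It has bounded $W$ and $r=\frac{20}{11}\log\frac52<2$.

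In both cases, form a provisional model by placing the individual that produces the mixture at every point of $X_{j-1}$, leaving the other points unchanged. In case II, take the population density of $\X$ proportional to $1/\PP(T\le Y\mid\X=x)$. This factor lies in $[1,2]$, and it keeps the observed covariate uniform. The provisional model is tame and has $r\le2$ on $X_{j-1}$. So there is $n_j>n_{j-1}$ with
\[
\mathbf E\,|\{x\in X_{j-1}:f_{n_j}(x)>3\}|<4^{-j}.
\]
By Lemma~\ref{L3}, we can split $X_{j-1}$ into a set $X_j$ of ordinary individuals and a set of exceptional ones of measure at most $2\pi$, so that the resulting model of stage $j$ satisfies
\[
\mathbf E\,|\{x\in X_j:f_{n_j}(x)>3\}|\le4^{-j}.
\]

The limit model keeps all the exceptional sets and has ordinary individuals on $X_\infty=\bigcap_jX_j$. We have $|X_\infty|\ge1-2\sum_{j\ge1}4^{-j}=1/3$. Nobody is truncated, so $\mu$ is uniform and $W=1$. Assumption A2 holds at every $x$. In case I the data are complete, and $\E\Phi(Y,1)<\infty$ because stage $j$ contributes at most $2\cdot4^{-j}$. In case II, $T$ is a function of $\X$ and $1\le Y\le5$.

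The laws of $n_j$ observations at stage $j$ and in the limit differ in total variation by at most
\[
n_j\sum_{i>j}2\cdot4^{-i}/n_{i-1}\le4^{-j}.
\]
In the limit model we therefore have $\sum_j\mathbf E|\{x\in X_\infty:f_{n_j}(x)>3\}|<\infty$, so these measures tend to zero almost surely. On $X_\infty$ we have $r\ge4$ and $r_2=1/20$. With \eqref{excess}, this gives the two inequalities of Theorem~\ref{T2} in both cases.

\medskip\noindent Theorems~\ref{T1} and \ref{T2} are proved. $\square$

\subsection*{Proof of Theorem \ref{T3}}
Write $g_k=g_k^+(\X)$. Condition M1 implies M0, so $\E Y^{-2}<\infty$ in part (i). By Lemma~\ref{L2}, for every integrable $\xi\ge0$,
\begin{equation}\label{tight}
\limsup_k\E[\xi;g_k>M]\le\E[\xi;r(\X)\ge M]\longrightarrow0\quad\text{as }M\to\infty .
\end{equation}

\begin{lemma}\label{L4}
Assume (D2), $\E Y^{-2}<\infty$ and
\begin{equation}\label{UI}
\lim_{M\to\infty}\limsup_k\E[g_k^2Y^{-2};g_k>M]=0 .
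\end{equation}
Then $R(\widehat r_n)\to R(r)$ almost surely.
\end{lemma}
\begin{proof}
Fix a data sequence for which the conclusion of Lemma~\ref{L1} holds. Then $\widehat r_n\to r$ in measure, and eventually $0\le\widehat r_n(\X)\le g_k+1$. By \eqref{excess}, the excess risk is $\E[(\widehat r_n-r)^2(\X)Y^{-2}]$. Note that $\E[r^2(\X)Y^{-2}]=\E[(r_1^2/r_2)(\X)]\le1$.

Let $M\ge1$. On $\{g_k\le M\}$ the integrand is at most $((M+1)^2+r^2(\X))Y^{-2}$, so this part tends to zero by dominated convergence. On $\{g_k>M\}$ it is at most $(4g_k^2+r^2(\X))Y^{-2}$. Let $M\to\infty$ and apply \eqref{tight} and \eqref{UI}.
\end{proof}

\begin{lemma}\label{L5}
Assume (D2). If the value $g$ of $g_k^+$ on a cell $A$ is at least $2$, then
\[
g^2\int_{1/k}^{g/2}\frac{y^{-2}\,dH_A(y)}{C_A(y)+k^{-3}}\le\frac43 .
\]
\end{lemma}
\begin{proof}
The mass of $F_A$ is at most one, so $m_{1,A}^2\le m_{2,A}$ and hence $g^2m_{2,A}\le1$. Since $g/2\ge1/k$, Markov's inequality gives $F_A(g/2)\le1/4$. Thus $d\Lambda_A=dF_A/(1-F_A)\le\frac43dF_A$ on $(0,g/2]$. The left-hand side is therefore at most $\frac43g^2m_{2,A}$.
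\end{proof}

\emph{Part (i).} Under (D1), $w(x,y)=w(y)$ does not depend on $x$, and
\[
H_A(dy)=\alpha^{-1}w(y)\PP(\X\in A,\ Y\in dy),\qquad C_A(y)\le\alpha^{-1}w(y)\mu(A).
\]
Let $A$ and $g$ be as in Lemma~\ref{L5}, and let $y\le g/2$ satisfy $L(y)\ge1/k$. Since $y<\tau_A^+$, there is $t>y$ with $C_A(t)\ge k^{-2}/2$. By \eqref{CH}, $C_A(y)\ge L(y)C_A(t)\ge k^{-3}/2$. Therefore
\[
C_A(y)+k^{-3}\le3C_A(y)\le3\alpha^{-1}w(y)\mu(A).
\]
The factor $w(y)$ now cancels in Lemma~\ref{L5}, and we obtain
\[
g^2\,\E[Y^{-2};\X\in A,\ 1/k\le Y\le g/2,\ L(Y)\ge1/k]\le4\mu(A).
\]
On $\{Y>g/2\}$ we have $g^2Y^{-2}\le4$. On $\{Y<1/k\}\cup\{L(Y)<1/k\}$ we have $g^2Y^{-2}\le B_k^2\eta_k\Phi(Y,1/L(Y))$. Summing over cells gives, for $M\ge2$,
\[
\E[g_k^2Y^{-2};g_k>M]\le8\,\PP(g_k>M)+B_k^2\eta_k\,\E\Phi(Y,1/L(Y)).
\]
By \eqref{Bk} and \eqref{tight}, condition \eqref{UI} holds and Lemma~\ref{L4} applies. Since $1/L(Y)\le W$, this covers $\mathcal M_1(\Phi)$.

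\medskip
For part (ii), and again for Theorem~\ref{T4}, we build a model in stages. Let $I_j=[2^{-j-1},2^{-j})$. We choose finite measures $Q_j$ for $(\X,Y,S)$ carried by $\{\X\in I_j\}$, entry times $t_j\le t_0$, and weights $l_j\ge0$. At \emph{stage} $j\le\infty$, the law of $(\X,Y,S)$ is proportional to $\sum_{i\le j}Q_i$. The time $T$ is independent of it, and takes the values $t_i$, $i\le j$, with probabilities proportional to $l_i$. We start with $l_0=1$ and with the probability $Q_0$ that is uniform on $I_0\times[t_0+1,t_0+2]$ and has $S=\infty$.

The \emph{visible mass} is the mass of $\{T\le Z\}$ under the unnormalized product measure. It is at least one. Consequently, if enlarging the measures raises it by $e$, the law of $n$ observations changes by at most $ne$ in total variation.

\begin{lemma}\label{L6}
Let $1=n_0<n_1<\cdots$ and $e_j=4^{-j}/n_{j-1}$. Suppose that, for a constant $C$ and all $j\ge1$:
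\begin{itemize}
\item[(a)] $l_j\le4^{-j}$, and stage $j$ raises the visible mass by at most $Ce_j$;
\item[(b)] $\int\Phi(Y,W)\,dQ_j\le C4^{-j}$, where $W$ is computed at stage $\infty$ and is finite;
\item[(c)] for data from stage $j$, $\int(1-f_{n_j}(\X)/Y)^2dQ_j\ge j$ with probability at least $1-C4^{-j}$.
\end{itemize}
Then at stage $\infty$ we have $\E\Phi(Y,W)<\infty$ and $R(f_{n_j})\to\infty$ almost surely.
\end{lemma}
\begin{proof}
Since $\Phi\ge1$, (b) shows that $\sum_jQ_j$ has finite mass and a finite moment. By (a), the laws of $n_j$ observations at stages $j$ and $\infty$ differ by at most $Cn_j\sum_{i>j}e_i\le C4^{-j}$. By (c) and the Borel--Cantelli lemma, at stage $\infty$ the integral in (c) is almost surely at least $j$ for all large $j$. Dividing by the total mass gives a lower bound for $R(f_{n_j})$.
\end{proof}

\emph{Part (ii).} Take $S=\infty$ throughout. If M1(a) fails, fix $C_0>\liminf_{y\to0}y^2\Phi(y,1)$ and put $y_0=1$, $t_j=0$ for all $j$, and $l_j=0$ for $j\ge1$. If M1(b) fails at $y_0$, fix $C_0>\sup_v\Phi(y_0,v)$ and put $t_0=2y_0$.

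Stage $j$ has two steps. First choose $B\ge8y_0$ with $4^{-j}B^2\ge128jy_0^2$. Spread a mass $p>0$ uniformly over $I_j\times[B,2B]$, where $p\le e_j$ and $p\sup_{[B,2B]}\Phi(\cdot,1)\le4^{-j}$. These lifetimes exceed $t_0$, so they have $W=1$ at every stage. The provisional model is tame and has $r\ge B$ on $I_j$. Hence there is $n_j>n_{j-1}$ such that, with probability at least $1-4^{-j}$,
\begin{equation}\label{half}
f_{n_j}\ge B/2\quad\text{on at least half of }I_j .
\end{equation}
Second, spread a mass $q$ uniformly over $I_j\times J$, where $J\subset[y,2y]$ and $q$ are chosen as follows.

\emph{If M1(a) fails}, choose $y\le n_j^{-1/2}$ and $J$ such that $\Phi(\cdot,1)\le C_0y^{-2}$ on $J$. Take $q=4^{-j}y^2$. The visible mass rises by at most $4^{-j}/n_j$.

\emph{If M1(b) fails}, take $y=y_0$, $q=4^{-j}$ and $l_j=4^{-j}/n_j$. Choose a closed interval $J\subset(y_0,t_{j-1})$ so near $y_0$ that $\Phi(\cdot,2/l_j)\le C_0$ on $J$, and let $t_j=\min J$. The new lifetimes precede all the entry times $t_0,\dots,t_{j-1}$. So all the new visible mass has $T=t_j$, and it is at most $2l_j$, because $\sum_iQ_i$ has mass less than $2$. At stage $\infty$ we have $W\le2/l_j$ on $J$.

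In both cases the second step contributes at most $C_04^{-j}$ to the integral in (b), and it changes the probability of \eqref{half} by at most $2\cdot4^{-j}$. Also $y\le y_0$ and $q/y^2=4^{-j}/y_0^2$. On the event \eqref{half},
\[
\int\Big(1-\frac{f_{n_j}(\X)}{Y}\Big)^2dQ_j\ge\frac q2\Big(\frac B{4y}-1\Big)^2\ge\frac{qB^2}{128y^2}\ge j .
\]
Lemma~\ref{L6} applies, and the limit model has design (D1). All the models used have complete data in the first case. In the second they are uncensored with $Y\ge y_0$.

\medskip\noindent Theorem~\ref{T3} is proved. $\square$

\subsection*{Proof of Theorem \ref{T4}}
\emph{Part (i).} We verify \eqref{UI}. For a cell $A$, let $A'=\{\X\in A,\ Y\ge1/k\}$. Call $A$ \emph{good} if $\mu(A)\ge k^{-3}$ and $\PP(A')\ge\mu(A)/2$. Let $A$ be good, and suppose that the value $g$ of $g_k^+$ on $A$ is at least $2$.

By \eqref{CH}, $C_A+k^{-3}\le2\mu(A)/\alpha$. Lemma~\ref{L5} then gives
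\[
\E[g^2/(WY^2);A',\ Y\le g/2]\le\tfrac83\mu(A).
\]
The event $\{Y>g/2\}$ contributes at most $4\mu(A)$. Hence
\begin{equation}\label{obs}
\E\Big[\frac{g^2}{WY^2}\Bigm|A'\Big]\le14 .
\end{equation}
Put $\varphi_A=\E[\Phi(Y,W)\mid A']$. By Markov's inequality, applied twice, there is a point $(y,v)$ with
\[
g^2\le42\,vy^2,\qquad\Phi(y,v)\le3\varphi_A .
\]
Apply M2 to this point and to $(y',v')=(Y,W)$. Either $W\le3K\varphi_A$, or $g^2Y^{-2}\le42K\Phi(Y,W)$. In both cases
\[
\frac{g^2}{Y^2}\le3K\varphi_A\,\frac{g^2}{WY^2}+42K\,\Phi(Y,W).
\]
With \eqref{obs}, this gives $\E[g^2Y^{-2};A']\le84K\,\E[\Phi(Y,W);A']$.

Let $E_k$ be the event that $Y<1/k$ or that $\X$ lies in a cell that is not good. Since $\E Y^{-2}<\infty$,
\[
\PP(E_k)\le3\,\PP(Y<1/k)+k^{-2}=O(k^{-2}).
\]
Splitting at $Y=k^{-1/2}$ and using \eqref{Bk}, we get
\[
\E[g_k^2Y^{-2};E_k]\le B_k^2\big(k\,\PP(E_k)+\eta_k\E\Phi(Y,W)\big)\to0 .
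\]
Thus, for $M\ge2$,
\[
\E[g_k^2Y^{-2};g_k>M]\le84K\,\E[\Phi(Y,W);g_k>M]+o(1).
\]
Now \eqref{tight} gives \eqref{UI}, and Lemma~\ref{L4} concludes the proof of (i).

\medskip
For part (ii) we need two populations that produce the same records. The first calls for a large prediction, and the second makes that prediction costly. An individual of \emph{type} $(J,v)$, where $J\subset(0,\infty)$ is a compact interval and $v\ge1$, has $T=0$ and $Y$ uniform on $J$. Independently, $S=\infty$ with probability $1/v$ and $S=\min J$ otherwise. It has $W=v$.

\begin{lemma}\label{L7}
Suppose that $\Phi$ is doubling with constant $\kappa$ and that M2 fails. There is $c_0>0$, depending only on $\kappa$, with the following property. For every $K\ge1$ there are numbers $\varphi\ge1$ and $\lambda,y'>0$, and finitely many types $(J_i,v_i)$ with weights $q_i>0$, $0\le i\le m+1$, such that:
\begin{itemize}
\item[(a)] $\sum_iq_i\sup_{J_i}\Phi(\cdot,v_i)\le9\kappa\varphi$;
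\item[(b)] $J_0\subset[y',2y']$, $\lambda\ge Ky'^{\,2}$ and $q_0=K\varphi y'^{\,2}/\lambda$;
\item[(c)] the mixture of their record laws, with weights proportional to $q_i$, is the record law of a tame model without covariate in which $T=0$, $Y$ and $S$ are independent, and $r\ge2c_0\sqrt\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
Since M2 fails, there are $(y,v)$ and $(y',v')$ such that, with $\varphi=\Phi(y,v)$ and $\lambda=vy^2$,
\begin{equation}\label{viol}
v'>K\varphi,\qquad\lambda>Ky'^{\,2}\Phi(y',v').
\end{equation}
We may assume that $y'<y$. Indeed, if $y'\ge y$, then $v'>K\Phi(y,v)$ and $v>K\Phi(y',v')$. The point with the larger second coordinate, say $(\tilde y,\tilde v)$, then satisfies $\tilde v>K\Phi(\tilde y,\tilde v)$. So \eqref{viol} holds with both points equal to it, and by continuity it still holds when $y'$ is slightly decreased.

Fix $\gamma\in(0,1]$ with $\kappa^\gamma\le3/2$. By doubling and monotonicity, $\Phi(\cdot,2^{\gamma i}v)\le\kappa(3/2)^i\Phi(\cdot,v)$. Choose $m\ge1$ so large that $2^{-m-1}\Phi(\cdot,1)\le1$ on $[2\sqrt\lambda,3\sqrt\lambda]$. Define the types as follows.
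\begin{itemize}
\item Let $v_0=v'$ and $q_0=K\varphi y'^{\,2}/\lambda$. Take $J_0\subset[y',\min(y,2y'))$ on which $\Phi(\cdot,v')\le2\Phi(y',v')$.
\item For $1\le i\le m$, let $v_i=2^{\gamma i}v$ and $q_i=2^{-i}$. Take disjoint intervals $J_1<\dots<J_m$ in $[y,2y)$ on which $\Phi(\cdot,v)\le2\varphi$.
\item Let $v_{m+1}=1$, $q_{m+1}=2^{-m-1}$ and $J_{m+1}=[2\sqrt\lambda,3\sqrt\lambda]$. This interval lies to the right of $J_m$, since $\lambda\ge y^2$.
\end{itemize}
Property (b) follows from \eqref{viol} and $\Phi\ge1$. The sum in (a) is at most
\[
2\varphi+2\kappa\varphi\sum_{i\ge1}(3/4)^i+1\le9\kappa\varphi .
\]

For (c), put $s_i=\min J_i$, $\bar q_i=\sum_{h>i}q_h$ and $q=\sum_iq_i$. Take $Y$ and $S$ independent. Let $Y$ be carried by $\bigcup_iJ_i$ and uniform within each $J_i$, and let $S$ take its values in $\{s_0,\dots,s_{m+1},\infty\}$, with
\[
p_i:=\PP(Y\in J_i\mid Y\ge s_i)=\frac{q_i/v_i}{q_i/v_i+\bar q_i},\qquad
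\PP(S=s_i\mid S\ge s_i)=\frac{q_i(1-1/v_i)}{q_i+\bar q_i}.
\]
Here $p_{m+1}=1$ and $\PP(S=\infty)>0$, so the model is tame. Induction on $i$ gives
\[
\PP(Z\ge s_i)=\frac{q_i+\bar q_i}q,\qquad\PP(Z=s_i,\delta=0)=\frac{q_i(1-1/v_i)}q,\qquad\PP(Z\in J_i,\delta=1)=\frac{q_i}{qv_i}.
\]
The observed failures are uniform within each $J_i$. This is the required mixture of record laws.

Since $\bar q_0\ge1/2$ and $v'>K\varphi$, we have $p_0\le2y'^{\,2}/\lambda$. For $1\le i\le m$ we have $\bar q_i\ge q_i/2$, so $p_i\le2/v_i$. Hence
\[
\E Y^{-2}\le\frac{p_0}{y'^{\,2}}+\sum_{i=1}^m\frac{p_i}{y^2}+\frac1{4\lambda}\le\frac{C_1}\lambda,\qquad C_1=3+\frac2{2^\gamma-1}.
\]
Also $\E Y^{-1}\ge1/(3\sqrt\lambda)$. This proves (c) with $c_0=1/(6C_1)$.
\end{proof}

\emph{Part (ii).} If M1 fails, Theorem~\ref{T3}(ii) applies, because $\mathcal M_1(\Phi)\subset\mathcal M_2(\Phi)$. Suppose that M2 fails. We use Lemma~\ref{L6} with $T=0$ and $l_j=0$ for $j\ge1$. At stage $j$, apply Lemma~\ref{L7} with $K$ so large that $c_0^2K\ge16$ and $c_0^2Ke_j\ge32j$.

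Provisionally, spread the mass $(e_j/\varphi)\sum_iq_i$ uniformly over $I_j$, with $(Y,S)$ distributed as in Lemma~\ref{L7}(c) at every point. The resulting model is tame, has design (D2), and has $r\ge2c_0\sqrt\lambda$ on $I_j$. Choose $n_j>n_{j-1}$ with
\[
\mathbf E\,|\{x\in I_j:f_{n_j}(x)<c_0\sqrt\lambda\}|<4^{-j}|I_j| .
\]
Now apply Lemma~\ref{L3} to $X=I_j$, with $N$ a large power of two, and place individuals of type $(J_i,v_i)$ on $X_i^N$. This defines $Q_j$. The type is a function of the covariate, so the design is still (D2). Since $I_j$ is a dyadic interval, type $i$ has mass exactly $e_jq_i/\varphi$. By Lemma~\ref{L7}(a),
\[
\int\Phi(Y,W)\,dQ_j\le9\kappa e_j .
\]
As $\Phi\ge1$, this gives conditions (a) and (b) of Lemma~\ref{L6}.

For $N$ large enough, Lemma~\ref{L3} shows that at stage $j$
\[
\mathbf E\,|\{x\in X_0^N:f_{n_j}(x)<c_0\sqrt\lambda\}|\le4^{-j}|X_0^N| .
\]
By Markov's inequality, with probability at least $1-2\cdot4^{-j}$ we have $f_{n_j}\ge c_0\sqrt\lambda$ on at least half of $X_0^N$. By Lemma~\ref{L7}(b), $c_0\sqrt\lambda\ge4y'$. On this event, therefore,
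\[
\int\Big(1-\frac{f_{n_j}(\X)}Y\Big)^2dQ_j\ge\frac{e_jq_0}{2\varphi}\Big(\frac{c_0\sqrt\lambda}{2y'}-1\Big)^2\ge\frac{e_jq_0}{2\varphi}\cdot\frac{c_0^2\lambda}{16y'^{\,2}}=\frac{c_0^2Ke_j}{32}\ge j .
\]
This is condition (c), and Lemma~\ref{L6} applies.

\medskip\noindent Theorem~\ref{T4} is proved. $\square$

\subsection*{Proof of Corollary \ref{Cor}}
Take $\Phi(y,v)=y^a+y^{-c}+v^b$, which is doubling. Condition M0 means $c\ge2$, and M1 means $c>2$ and $b>0$. Assume M1 and put $\beta=b(1-2/c)$. Considering separately $y\ge v^{-b/c}$ and $y<v^{-b/c}$, we find
\begin{equation}\label{pow}
y^2\Phi(y,v)\ge\max\{y^{2-c},v^\beta\}.
\end{equation}
Thus $\eta_k$ is bounded by a negative power of $k$, and $B_k=\log(k+1)$ satisfies \eqref{Bk}.

It remains to decide when M2 holds. If $a=0$, it fails: take $v=1$, $y'=1$ and $v'$ large, and let $y\to\infty$. Let $a>0$ and put $\sigma=1/b+2/a$.

Suppose that $\beta\ge\sigma$, and write $t=\Phi(y,v)\ge1$. Then $vy^2\le t^\sigma$. If $v'>t$, then \eqref{pow} gives $y'^{\,2}\Phi(y',v')\ge t^\beta\ge vy^2$. So M2 holds with $K=1$.

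Suppose that $\beta<\sigma$, and choose $\epsilon>0$ with $(1+\epsilon)\beta<\sigma$. For $t\ge1$, take
\[
y=t^{1/a},\qquad v=t^{1/b},\qquad v'=t^{1+\epsilon},\qquad y'=v'^{\,-b/c}.
\]
Then $\Phi(y,v)\le3t$ and $y'^{\,2}\Phi(y',v')\le3t^{(1+\epsilon)\beta}$. Both ratios in M2 tend to infinity with $t$, so M2 fails.

Finally, $\beta\ge\sigma$ is the inequality $2/c+2/(ab)+1/b^2\le1$, which itself forces $c>2$. The corollary now follows from Theorems~\ref{T1}--\ref{T4}. $\square$

\end{document}
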